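# Maximin Shares for Weighted Matroid Rank Valuations: Two Thirds Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fair division of indivisible items when each agent values a bundle by the maximum weight of a subset that is independent in a matroid. Both the weights and the matroid may depend on the agent. We prove that, for every $\epsilon>0$, every instance with at least $n_0(\epsilon)$ agents has an allocation giving each agent at least $\frac23-\epsilon$ times its maximin share. The constant is optimal, since for every even number of agents there is an instance in which $\frac23$ cannot be exceeded. The previous guarantees were $\frac{10}{27}$ in general and $\frac{n}{2n-1}$ for $n$ agents with a common matroid. Our result also gives, for a common matroid and any number of agents, an absolute constant larger than $\frac12$. The proof is existential and does not give an explicit $n_0$.

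## 1 Introduction

Suppose indivisible items are to be shared amongst $n$ agents, each of whom can use only certain combinations of them. How much can be promised to every agent? The usual benchmark is the *maximin share* of Budish [3]. This is the value an agent secures by splitting the items into $n$ bundles and receiving the worst one.

Even for additive valuations the full share cannot always be provided. Kurokawa, Procaccia and Wang [15] showed that $\frac23$ of it can, and Huang and Zhou [11] reached $\frac79$. Very recently, Feige and Grinberg [10] proved that the additive guarantee tends to $1$ as $n$ grows; see also Lin et al. [17].

Li and Vetta [16] considered values that are additive only on the feasible sets of a common hereditary set system, and obtained a guarantee of $\frac4{11}$. The hard instance for their algorithm is a partition matroid, and they asked whether the augmentation property of matroids can be exploited to do better. Hummel [12] raised the guarantee to $\frac{n}{2n-1}$ for all hereditary set systems. To our knowledge, nothing stronger has appeared for a general common matroid.

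Guarantees of $\frac12$ are also known for cardinality constraints [13] and for separable piecewise-linear concave (SPLC) valuations [4]. When each agent has its own matroid, the full share is attainable if all weights are $0$ or $1$ [1]. For arbitrary weights, the best guarantee has been the bound of $\frac{10}{27}$ for submodular valuations [2]. It is known that more than $\frac23$ is impossible in general; see [14, 4].

### 1.1 Our Results

We determine the optimal guarantee for large numbers of agents. A *weighted matroid rank valuation* is given by a matroid $\mathcal M_i$ on the items and weights $w_i(e)\ge0$. The value $v_i(S)$ is the maximum weight of an independent subset of $S$.

**Theorem 1.** *For every $\epsilon>0$ there is an $n_0$ with the following property. Every instance with $n\ge n_0$ agents and weighted matroid rank valuations has an allocation in which each agent receives at least $\frac23-\epsilon$ times its maximin share.*

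The threshold $n_0$ does not depend on the matroids, the weights or the number of items. Section 2 presents the model and a rounding procedure, and Section 3 proves the theorem. In Section 4 we show that the upper bound of $\frac23$ persists for every even $n$. Thus, in contrast with the additive case, the limit inferior of the best guarantee is exactly $\frac23$. For a common matroid we give an upper bound of $\frac45$, again for every even $n$.

Section 5 extends Theorem 1 to assignment (OXS), Rado and SPLC valuations. It also derives a guarantee of $\frac12+c$ for a common matroid and every $n$. These results answer the existence form of the question of Li and Vetta. Augmentation is essential to Theorem 1: if each agent has its own hereditary set system, then no guarantee above $\frac12$ is possible for any $n\ge2$ [12].

## 2 The Matroid Maximin Share Problem

In this section we set up the model and show how to round fractional allocations. We then dispose of the instances in which items have capacity to spare.

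### 2.1 The Model

There are $n$ agents and a set $J$ of items. The maximin share of agent $i$ is the maximum of $\min_k v_i(P_k)$ over partitions $P_1,\dots,P_n$ of $J$. An allocation consists of disjoint bundles. As in [16], items may be left over. Each $v_i$ is monotone and submodular. We write $w_i(S)$ for the total weight of $S$, and omit $i$ when it is clear.

An agent whose share is zero may be replaced by a copy of an agent whose share is positive. By scaling and lowering weights, as in [16], we may then assume that each agent has $n$ disjoint independent sets of weight exactly $1$. These are its *parts*, and it gives weight $0$ to all other items.

For a given agent, an item is *big* if its weight exceeds $\frac13$, and *small* otherwise. A bundle is *fair* if its value is at least $\frac23$. A *token* is a subset of a part with weight at least $\frac13$. We use four elementary facts.

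* **(F1)** A part has at most two big items, and a parallel class has at most $n$. Two non-parallel big items form a fair bundle.
* **(F2)** The small items of a part can be split into five groups, possibly empty, of weight at most $\frac13$ each. To see this, merge groups for as long as possible; six remaining groups would weigh more than $1$. To *trim* a part is to delete a uniformly random group. The result is fair and contains each small item with probability $\frac45$.
* **(F3)** If $X$ is a token, $P$ is a part and $S\subseteq P$, then $X\cup S$ or $X\cup(P\setminus S)$ is fair. Indeed, their values sum to at least $v(X\cup P)+v(X)\ge\frac43$.
* **(F4)** If $A$ and $B$ are disjoint independent sets, then $A$ together with all but at most $|A|$ items of $B$ is independent.

Fix a small $\epsilon>0$. A bundle is *adequate* if its value is at least $\frac23-O(\epsilon)$, with an absolute hidden constant. To *serve* agents is to give them disjoint adequate bundles.

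We work with a sequence of instances in which $n\to\infty$, and show that all agents can be served in infinitely many of them. We pass to subsequences freely. Thus any integer quantity that we name is constant or tends to infinity, and any two quantities satisfy $x=o(y)$ or $x=\Omega(y)$. Error terms are uniform over agents and items. Hidden constants, other than in $O(\epsilon)$, may depend on $\epsilon$ and on the sequence. We write *w.h.p.* for "with probability $1-o(1)$".

### 2.2 A Rounding Procedure

We need two kinds of fractional object.

A *schedule* $\pi$ gives each agent $i$ coefficients $\pi_i(A)\ge0$ on its fair bundles. Let $|\pi_i|=\sum_A\pi_i(A)$ and $\pi_i(e)=\sum_{A\ni e}\pi_i(A)$. The *mass* of $\pi$ is $|\pi|=\sum_i|\pi_i|$, and the *load* on $e$ is $\pi(e)=\sum_i\pi_i(e)$. The schedule is *$\theta$-spread* if $\pi_i(e)\le\theta|\pi_i|$ for all $i$ and $e$.

A *plan* for agent $i$ consists of an independent set $H$ and a point $z$ in the independent set polytope of $\mathcal M_i/H$. We require that $z$ is supported on items of weight $o(1)$, that $w\cdot z\le2$, and that $w(H)+w\cdot z\ge\frac23-O(\epsilon)$. A *system* is a constant number of plans for distinct agents. Its sets $H$ must be disjoint, and its vectors must vanish on their union $H^*$. The load $x$ of a system is the sum of its vectors. The load on a set of items is the sum of the loads on its members.

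Our rounding uses the following result.

**Theorem (Chekuri, Vondrák and Zenklusen [5]).** *There is an absolute constant $c_0>0$ such that the following holds. For any point $z$ in the intersection of two matroid polytopes and any $\gamma\in(0,\frac12]$, there is a random common independent set $R$ with $\mathbb E[\mathbf 1_R]=(1-\gamma)z$. Moreover, let $a$ be linear with coefficients in $[0,1]$, and let $t\in[0,1]$. Then $\Pr[a(R)\le(1-t)\mu]\le e^{-c_0\gamma t^2\mu}$ for $\mu\le\mathbb E\,a(R)$, and $\Pr[a(R)\ge(1+t)\mu]\le e^{-c_0\gamma t^2\mu}$ for $\mu\ge\mathbb E\,a(R)$.*

We treat heavy items and light items separately, and keep a reserve for the agents on whom the rounding fails. Ezra and Garbuz [8] use a similar outline for additive valuations. They rely on a common ordering of the items, which is not available here.

**Lemma 1.** *Let $\theta=o(1)$ and $\pi=\pi^1+\pi^2$, where each $\pi^c$ is either zero or a $\theta$-spread schedule with $|\pi^c|\to\infty$. Take a possibly empty system with $\theta|H^*|=o(1)$, and numbers $\rho_e\in[0,\epsilon]$. Suppose that*
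$$|\pi_i|\le1+o(1)\quad\text{and}\quad \pi(e)+x(e)\le1-\rho_e+o(1)$$
*for all $i$ and $e$. Let $Z$ contain each item $e$ independently with probability $\rho_e$. Then w.h.p. we can serve the agents with plans, and $(1-o(1))|\pi^c|$ further agents for each $c$, without using $Z\setminus H^*$. Furthermore:*

*(a) Each bundle lies in the support of the plan, or of the $\pi_i^c$, that it comes from. If a given set $L$ meets each scheduled bundle at most once, then it meets each bundle coming from $\pi$ at most once.*

*(b) Suppose $\rho\equiv0$, $M\to\infty$ and $|H^*|=o(M)$. Let $C$ be a given set with $\pi(C)+x(C)=O(M)$, such that each agent's scheduled bundles contain altogether $O(M)$ small items of $C$. Then at most $\pi(C)+x(C)+o(M)$ items of $C$ are used. This holds simultaneously for any constant number of pairs $(C,M)$.*

*Proof.* Shrink each scheduled bundle to a minimal fair set, which is independent and has weight at most $2$. Remove from $\pi$ the agents with plans and the bundles meeting $H^*$. This costs an $o(1)$ fraction of each mass. Scale down to remove the $o(1)$ terms from the two displayed inequalities. It suffices to achieve relative error and failure probability $O(\sqrt\xi)$ for each fixed $\xi\in(0,\epsilon)$.

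*Step 1: a gap in the weights.* Let $\eta_0=\epsilon$ and $\eta_{s+1}=(\epsilon\xi)^2\eta_s$. For some $s\le4/(\epsilon\xi)$, the items with weights in $(\eta_{s+1},\eta_s]$ contribute at most $\epsilon\xi$ to the average bundle of each $\pi^c$. Discard the bundles to which they contribute more than $\epsilon$; these carry at most a $\xi$ fraction of each mass. Delete such items from the remaining bundles.

Call items of weight above $\eta_s$ *heavy*, and items of weight at most $\eta'=\eta_{s+1}$ *dust*. If a set $L$ is given in (a), delete any dust item of $L$ from each bundle. A bundle has fewer than $k=\lceil2/\eta_s\rceil$ heavy items. Put $\gamma=\xi/k$, take a sufficiently large constant $r$, and put $\beta=\xi/(kr^k)$.

*Step 2: generic families.* List the heavy items of each bundle in some order. The *type* of the bundle records, for each position, the weight rounded down to a multiple of $\epsilon/k$ and whether the item is in $L$. A *family* is a set of bundles of one type from one $\pi_i^c$, with the conditional distribution. It is *generic* if, for each position and each set $T$ of fewer than $k$ items, the item in that position lies in the span of $T$ with probability either $1$ or at most $\beta$.

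If a family violates this condition, restrict it to the bundles whose item lies in the offending span. This retains at least a $\beta$ fraction of its mass. It also lowers the rank, capped at $k$, of the items that occur in that position. So a generic family is reached within $k^2$ restrictions.

Repeatedly extract a generic family from the most common remaining type, until less than $\xi|\pi_i^c|$ mass is left. Each extracted family has mass $\Omega(|\pi_i^c|)$. Hence every item has conditional probability $o(1)$ within it.

In a generic family, sample the positions independently of each other. The result is an independent set with probability at least $1-k\beta$. To see this, start with a bundle of the family and resample one position at a time. The span of the other positions misses the current item, so it contains the new item with probability at most $\beta$.

*Step 3: demands.* Each agent independently chooses one of its families with probability equal to its mass, or else drops out. For each position it samples $r$ items independently. It also drops out if two samples coincide, or if some choice of one sample per position is dependent. This has conditional probability at most $\xi+o(1)$.

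Each position of a surviving agent demands $\frac{1-\gamma}{(1-\rho_e)r}$ of each of its samples $e$. The agent also demands $1-\gamma$ times the average indicator vector of the dust in its family. A plan demands $1-\gamma$ times its vector.

The expected total demand on an item is at most $1-\gamma$. The random demands on it are independent and at most $2/r$ each. By Chebyshev's inequality, even given one agent's choices, the total exceeds $1$ with probability at most $8/(r\gamma^2)$. Cancel all demands on these overloaded items, and on $Z$.

Condition on the choices of one agent. The demand of a position outside $Z$ has mean $1-\gamma$ and variance $O(1/r)$. The dust weight lost to $Z$ has mean at most $2\epsilon$ and variance at most $2\eta'$. The expected losses to overloading are $O(1/(r\gamma^2))$. So, except with probability $O(\xi)$, every position retains demand at least $1-2\gamma$ and the dust loses weight $O(\epsilon)$. The same bound applies to the vector of a plan. Scale down any position whose demand exceeds $1$.

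*Step 4: rounding.* The demands lie in two matroid polytopes. The first matroid allows each item to be used once. The second is the direct sum of a rank-one matroid for each position, a copy of $\mathcal M_i$ for each agent's dust, and a copy of $\mathcal M_i/H$ for each plan. Apply the theorem of [5] with parameter $\gamma$.

All positions of an agent are filled except with probability $3k\gamma=3\xi$. Its dust weight is within $\epsilon$ of its mean except with probability $2e^{-c_0\gamma\epsilon^2/(2\eta')}=O(\xi)$. The same holds for plans. By (F4), combining the heavy items with the dust loses at most $k\eta'\le\epsilon$. Hence each participating agent is served with probability $1-O(\xi)$. The number of agents choosing a family of $\pi^c$ is concentrated, so Markov's inequality gives the main assertion. Part (a) holds by construction.

For (b), each random demand vector puts at most $2k+o(M)$ on $C$. By Chebyshev's inequality, the total demand on $C$ is w.h.p. at most $\pi(C)+x(C)+o(M)$. The upper tail bound of [5] transfers this to the rounded solution. ∎

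### 2.3 A Simple Case

Lemma 1 leaves some agents unserved. To serve them we use *buckets*. We draw $b$ buckets of density $p$ from a set $J'$ by placing each item of $J'$, independently, in at most one bucket, each bucket having probability $p$. For a given agent, a bucket $B$ *replaces* a set $X$ if
$$v(B\cup S)\ge\min\{1,v(X\cup S)\}-\epsilon\quad\text{for every set }S.$$

**Lemma 2.** *Fix an agent and disjoint subsets $X_1,X_2,\dots$ of $J'$. With at most $2/(\epsilon p)$ exceptions, which do not depend on the draw, each $X_t$ is replaced by at least $b/3$ buckets with probability $1-e^{-\Omega(b)}$.*

*Proof.* Let $u=\min\{v,1\}$, which is submodular, and write $u(e\mid B)=u(B+e)-u(B)$. For one bucket $B$,
$$p\sum_{e\in J'}\mathbb E\,u(e\mid B)\ \le\ \mathbb E\sum_{e\in B}u(e\mid B-e)\ \le\ 1 .$$
So, with at most $2/(\epsilon p)$ exceptions, $\sum_{e\in X_t}u(e\mid B)$ has mean at most $\epsilon/2$. The sum is then at most $\epsilon$ with probability at least $\frac12$, and in that event $B$ replaces $X_t$. The event is increasing in $B$. Therefore its copies for the different buckets are negatively associated, and the Chernoff bound applies [6]. ∎

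Suppose the buckets are drawn from $J\setminus L$. Call $e\in L$ *good* for an agent if $B+e$ is adequate for at least $b/3$ buckets $B$.

**Lemma 3.** *Let $|L|\le n+o(n)$ and $b/\log n\to\infty$. Each agent has a set of at most $6/(\epsilon p)+o(n)$ items, not depending on the draw, such that w.h.p. every agent finds all other items of $L$ good.*

*Proof.* Put $t=2/(\epsilon p)$, and apply Lemma 2 to the sets $P\setminus L$, where $P$ ranges over the agent's parts. If more than $t$ parts avoid $L$, then one of them is replaced by $b/3$ buckets, and every item is good. Otherwise at least $n-2t-o(n)$ parts contain exactly one item of $L$, and all but $t$ of these items are good. Take a union bound over agents and parts. ∎

**Lemma 4.** *Let $\pi$ be a schedule with $|\pi_i|=1$ and $\pi_i(e)=O(1/n)$ for all $i$ and $e$. Suppose that $\pi_i(e)\le1/n$ on a set $L$, and that $\pi(e)\le1-\Omega(1)$ outside $L$. If $\Omega(n)$ agents each have $\Omega(n)$ disjoint fair bundles avoiding $L$, then all agents can be served.*

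*Proof.* Each of these $\Omega(n)$ agents moves a small constant fraction of its mass onto its disjoint bundles, uniformly. Now every load is $1-\Omega(1)$. Draw $\Omega(n)$ buckets of density $3/(\epsilon n)$ from $J$, few enough that Lemma 1 applies with $Z$ equal to their union. All but $o(n)$ agents are served. By Lemma 2, w.h.p. each agent has a part that is replaced by $\Omega(n)$ buckets. The unserved agents choose such buckets greedily. ∎

## 3 The Lower Bound

We first explain the difficulty. Trimming creates spare capacity on every item that is not big for almost all agents. On the remaining items there may be no room for error. For example, there may be $n-1$ common big items, with each agent needing one of them in all of its parts but one. Some agent must then use its one unusual part, and this part may contain a constant fraction of the other items.

There are four ideas in the proof.

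1. When only a constant number of agents must use unusual parts, we can choose them from a large pool so that their heavy items do not collide.
2. If tokens are plentiful, these agents need only half of each of their dust items. For a suitable choice of agents, the others can then be compensated from capacity that the unchosen agents leave idle.
3. If many agents have many tokens outside the popular big items, then at most one set, of about $n$ items, lacks spare capacity. It is shared out exactly by a swapping argument.
4. Otherwise almost all parts are essentially pairs of popular items. The matroid union theorem then reduces the problem to at most three counting conditions.

### 3.1 Serving a Few Agents

For additive valuations, Feige and Grinberg [9] exploit the freedom to choose which agents are served. Here we do so through the sunflower lemma [7]: any sufficiently long list of sets of bounded size contains many sets whose pairwise intersections all equal one *kernel*.

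**Lemma 5.** *Let $d$ be constant and let $Q$ be a set of agents with $|Q|\to\infty$. Suppose each $i\in Q$ has $d$ designated* special *parts, with union $D_i$.*

*(a) Some agents $i_1,\dots,i_d\in Q$ have a system inside their special parts with $x\le\sum_k\lambda_k\mathbf 1_{D_{i_k}}$, where $\lambda_k\ge0$ and $\sum_k\lambda_k\le1$. For any constant number of given sets $C$, we can ensure $|H^*\cap C|\le|D_{i_1}\cap C|$.*

*(b) Suppose each agent of $Q$ also has $m\to\infty$ disjoint tokens. Then some $d$ agents have a system inside their special parts and tokens with $x\le\sum_k\lambda_k\mathbf 1_{D_{i_k}}+y$. Here $\sum_k\lambda_k\le\frac12$, and $y$ is supported on their tokens and has entries $o(1)$.*

*In both cases $|H^*|$ can be bounded by any prescribed function tending to infinity.*

*Proof.* For each fixed $\eta_0>0$ we construct plans whose vectors use only weights at most $\eta_0$, with $|H^*|=O(1)$. The lemma follows by letting $\eta_0\to0$ slowly.

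Let $\eta_{s+1}=\epsilon\eta_s/d$. Each agent has an $s\le(d+1)/\epsilon$ for which the weights in $(\eta_{s+1},\eta_s]$ contribute at most $\epsilon$ to its special parts and, in (b), to its average token. Define heavy items and dust by this gap. Let $H_{i,k}$ be the set of heavy items in the $k$th special part of $i$. Let $h_k$ be its weight rounded down to a multiple of $\epsilon$.

Pass to a constant fraction of $Q$ on which $s$, all $h_k$ and all $|H_{i,k}\cap C|$ agree. In (b), keep a constant fraction of each agent's tokens so that each has weight at most $2\epsilon$ in the gap, and all have the same rounded heavy weight $h$. Make $h$ agree across the agents too.

Apply the sunflower lemma to the sets $\bigcup_kH_{i,k}$, and then the pigeonhole principle. We obtain agents $i_1,\dots,i_d$ whose sets form a sunflower and who put each kernel item in the special part with the same index. Hence the sets $H_{i_k,k}$ are disjoint.

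Up to $O(\epsilon)$, the dust of the $k$th special part weighs at least $\beta_k=1-h_k$. We calculate with these nominal weights. For a set $A$ of indices, let $\beta_A$ be the average of $\beta_k$ over $A$. Let $u_A$ be the average indicator vector of the agent's own dust in those parts. Its entries are at most $1/|A|$.

(a) Agent $i_k$ takes $H_{i_k,k}$. It needs dust only if $k$ lies in $N=\{k:\beta_k>\frac13\}$, and then it needs weight $\beta_k-\frac13$. Put $t_k=(\beta_k-\frac13)/\beta_N$ and $A=\{k\in N:t_k>1\}$. For $k\in N\setminus A$ use the vector $t_ku_N$. For $k\in A$ use
$$a_ku_A+(1-a_k)u_N,\qquad a_k=\frac{\beta_k-\frac13-\beta_N}{\beta_A-\beta_N}.$$
Here $a_k\in[0,1]$ because $\beta_A>\frac23$. In both cases the coefficient of $u_N$ is at most $t_k$. So $\sum_k\lambda_k$ is at most the average of $t_k$ over $N$ plus the average of $a_k$ over $A$. If $A$ is empty, this is $1-\frac1{3\beta_N}<1$. Otherwise $\frac13<\beta_N<\frac23$, and it equals
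$$\Big(1-\frac1{3\beta_N}\Big)+\Big(1-\frac1{3(\beta_A-\beta_N)}\Big)\le\frac12+\frac12 .$$

(b) Agent $i_k$ takes $H_{i_k,k}$ if $h_k\ge h$. Otherwise it takes the heavy items of one of its tokens, chosen to avoid the other heavy sets. Put $h_k'=\max\{h_k,h\}$. The average indicator vector $u$ of its token dust has entries $o(1)$ and nominal weight $\beta=\max\{0,\frac13-h\}$.

Let $N=\{k:h_k'+\beta<\frac23\}$. Let $g\in[\frac13,\frac23)$ be the average of $h_k'+\beta$ over $N$. For $k\notin N$ use $u$. For $k\in N$ use
$$t_ku_N+(1-t_k)u,\qquad t_k=\frac{\frac23-h_k'-\beta}{1-g}\in[0,1].$$
As $\beta_N-\beta\ge1-g$, this vector has nominal weight at least $\frac23-h_k'$. The average of $t_k$ over $N$ is $(\frac23-g)/(1-g)\le\frac12$.

Finally, $|H^*|\le d/\eta_s$ in both cases. By (F4), deleting $H^*$ from a vector and contracting the agent's own heavy set costs at most $2\epsilon$. ∎

The next lemma supplies the compensation.

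**Lemma 6.** *Let $L$ be a set of items, let $d$ be constant, and let $Q$ be a set of $N$ agents. Suppose each agent of $Q$ has $d$ special parts avoiding $L$ and $(1+o(1))m$ ordinary parts, where $m\to\infty$ and $m\le(1+o(1))N$. Each ordinary part consists of a big item of $L$, its* head*, and a token avoiding $L$. Assume that no head of an agent is parallel to a big item in its tokens.*

*Then there is a system as in Lemma 5(b), with $|H^*|\le m^{1/4}$, and an $O(m^{-1/2})$-spread schedule $\pi$ such that $\pi(e)+x(e)\le1+o(1)$ for all $e$. Each scheduled bundle is a head together with a subset of one of the agent's tokens. All but $o(N)$ agents put mass $1/N$ on each of their heads, and the others have mass zero.*

*Proof.* Say that $j\in Q$ *hits* a token $X$ of agent $i$ if $X\cap D_j$ contains a big item, or weighs more than $\frac13$ after its heaviest item is removed. All weights here are those of $i$.

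If $j$ does not hit $X$, then $X\cap D_j$ splits into two sets of weight at most $\frac13$. If $j$ hits $X$, then $X\cap D_j$ together with *any* head of $i$ is fair. This follows from (F1) and the assumption on heads when there is a big item, and from (F4) otherwise.

Let $h_{ij}$ count the tokens of $i$ that $j$ hits, and let $\bar h_i$ be its average over $j\in Q$. With $0/0=0$, define
$$\phi(j)=\frac1N\sum_{i\in Q}\frac{h_{ij}}{\bar h_i},\qquad q(e)=\frac{|\{j\in Q:e\in D_j\}|}{N}.$$
For each $j$ we build a schedule $\pi^{(j)}$. Each ordinary part $\ell+X$ of each agent $i$ contributes two bundles of mass $\frac1{2N}$.

* If $j$ does not hit $X$, each bundle omits one of the two pieces of $X\cap D_j$.
* If $j$ hits $X$, one bundle is $\ell+X$. The other is the *compensating* bundle $\ell+(X'\cap D_{j'})$. Here $(j',X')$ is uniformly random among the $N\bar h_i$ pairs in which $j'$ hits a token $X'$ of $i$.

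The load on $L$ is at most $1$. Take $e\notin L$. At most $(1-q(e))N$ agents have $e$ in an ordinary part. So the non-compensating bundles put load at most $1-q(e)$ on $e$, and at most half of this if $e\in D_j$. For each $i$, at most $Nq(e)$ pairs have $e\in X'\cap D_{j'}$. So the compensating bundles put load at most
$$\sum_{i\in Q}\frac{h_{ij}}{2N}\cdot\frac{q(e)}{\bar h_i}=\frac{q(e)\phi(j)}2$$
on $e$. Hence, whenever $\phi(j)\le1+N^{-1/2}$,
$$\pi^{(j)}(e)+\tfrac12\mathbf 1_{D_j}(e)\le1+o(1)\quad\text{for all }e.\tag{1}$$

The average of $\phi$ is at most $1$, so at least $\sqrt N/2$ agents satisfy this bound on $\phi$. Apply Lemma 5(b) to them. Let $\pi$ be a convex combination of the schedules $\pi^{(i_k)}$ with coefficients at least $2\lambda_k$. Then (1) gives the load bound.

Finally, remove each agent $i$ with $h_{ii_k}>\sqrt m\,\bar h_i$ for some $k$. There are $O(N/\sqrt m)$ such agents. The others have $\pi_i(e)=O(\sqrt m/N)$ and $|\pi_i|=(1+o(1))m/N$. ∎

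### 3.2 Removing Fair Singletons

Giving away single fair items is a standard reduction. It needs care here, because it may leave only a few agents.

**Lemma 7.** *It suffices to treat sequences in which all item weights are below $\frac23$.*

*Proof.* Take a maximal matching between agents and items that are fair for them. Let $L$ be the set of matched items, and put $d=n-|L|$. Every agent has at least $d$ parts avoiding $L$. If $d=0$ we are done. If $d\to\infty$, the unmatched agents and items form a sequence of the required kind.

Suppose $d$ is a positive constant. We use $\lceil n^{1/4}\rceil$ buckets of density $n^{-1/2}$ from $J\setminus L$. Lemma 3 gives each unmatched agent a set of $o(n)$ excluded items. Let $Q$ consist of the matched agents whose items lie in none of these $d$ sets. By Lemmas 5(a) and 1, some $d$ agents of $Q$ can be served outside $L$. They release their matched items.

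Now draw the buckets. Their total density is $o(1)$, so w.h.p. those $d$ bundles remain adequate when the bucket items are removed. Each unmatched agent takes a released item and a suitable bucket. ∎

From now on all weights are below $\frac23$. In particular, a part with one item removed is a token.

Let $V_\delta$ be the set of items that are big for at least $(1-\delta)n$ agents. An agent is *$\delta$-rich* if $P\setminus V_\delta$ is a token for at least $\delta n$ of its parts $P$. The sequence is *rich* if, for some constant $\delta>0$, infinitely many instances have at least $\delta n$ agents that are $\delta$-rich.

### 3.3 Many Tokens

**Lemma 8.** *In a rich sequence, all agents can be served in infinitely many instances.*

*Proof. Step 1: finding the tight set.* Fix $\delta$ as in the definition. Begin with the schedule in which every agent trims a uniformly random part. Its load outside $V_\delta$ is at most $1-\delta/5$.

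A rich agent has a second method. It picks a uniformly random part $P$ and, independently, one of its tokens $X$ of the form $P'\setminus V_\delta$, again uniformly. If $X+e$ is fair for some $e\in P$, it *selects* one such $e$ and uses $X+e$.

Otherwise it takes a maximal $G\subset P$ for which $X\cup G$ is not fair, and an item $e\in P\setminus G$. By maximality and (F3), each of $G+e$, $P\setminus G$ and $P-e$ is fair together with $X$. The agent uses one of the three at random. Every item of $P$ is left out of at least one of them.

Let $\pi$ be the schedule in which rich agents use the second method with probability $c=\delta^2/20$. Outside $V_\delta$ its load is at most $1-\delta/5+2c/\delta=1-\delta/10$. For a rich agent $i$, let $f_i(e)$ be the probability of selecting $e$ given that the part containing $e$ is picked, and $0$ if there is no such part. Let $f(e)$ be the average over the rich agents. Then $\sum_ef(e)\le n$, and for $e\in V_\delta$,
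$$\pi_i(e)\le\frac1n\qquad\text{and}\qquad\pi(e)\le1-\frac{c\delta}3\big(1-f(e)\big).$$

For a constant $\gamma\in(0,\frac12]$, put $L_\gamma=\{e\in V_\delta:f(e)\ge1-\gamma\}$. If $|L_\gamma|\le n-\Omega(n)$, then Lemma 4 finishes the proof. So assume $|L_\gamma|\ge n-o(n)$ for every constant $\gamma$, and set $L=L_{1/2}$. We have
$$(1-\gamma)|L_\gamma|+\tfrac12\big(|L|-|L_\gamma|\big)\le n,$$
which gives $|L|\le(1+2\gamma)n+o(n)$. As $\gamma$ is arbitrary, $|L|=n\pm o(n)$. The load outside $L$ is at most $1-c'$ for a constant $c'>0$.

By Lemma 4 again, we may assume that all but $o(n)$ agents have only $o(n)$ disjoint fair bundles avoiding $L$. Call these agents *typical*. All but $o(n)$ parts of a typical agent contain exactly one item of $L$. In all but $o(n)$ of these the item is big, since otherwise the rest of the part is fair. Call these parts ordinary, with heads and tokens as in Lemma 6.

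Suppose the head of one ordinary part is parallel to a big item in the token of another. Substituting that item for the head gives a fair bundle avoiding $L$. So we can remove all such pairs by discarding $o(n)$ ordinary parts of each typical agent.

*Step 2: a partial allocation.* Put $d=\max\{0,n-|L|\}=o(n)$. Each agent has $d$ parts avoiding $L$, which we call special. Let $\pi^1$ be the portion of $\pi$ in which typical agents pick ordinary parts. It has mass $n-o(n)$, and its bundles meet $L$ at most once.

* If $d=0$, use $\pi^1$.
* If $d\to\infty$, use $\pi^1+\pi^2$, where $\pi^2$ is $1+c'$ times the portion of $\pi$ in which special parts are picked. The schedule $\pi^2$ avoids $L$, is $o(1)$-spread and has mass $(1+c')d$.
* If $d$ is a positive constant, apply Lemma 6 to the typical agents to get $\pi'$ and $x$. Use the schedule $(1-\epsilon)\pi'+\epsilon\pi^1$, and scale the vectors of the plans by $1-\epsilon$.

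In each case the load is at most $1+o(1)$ on $L$ and $1-\Omega(1)$ elsewhere. Draw $\Omega(n)$ buckets of density $p=30/(\epsilon\delta n)$ from $J\setminus L$, few enough that Lemma 1 applies with $Z$ equal to their union. It serves $d$ agents outside $L$, and $n-o(n)$ others with at most one item of $L$ each. Discard the $o(n)$ buckets that meet $H^*$.

*Step 3: absorption.* We finish with a switching argument in the style of the absorbing method [18]. Set aside the $d$ agents served outside $L$. As $|L|\ge n-d$, we can assign distinct items $\ell(a)\in L$ to all the other agents $a$, so that an agent who holds an item of $L$ is assigned that item.

Each $e\in L$ has $f(e)\ge\frac12$, so at least $\delta n/3$ rich agents have $f_i(e)\ge\frac14$. Such an agent has at least $\delta n/4>2/(\epsilon p)$ disjoint tokens $X$, avoiding $L$, for which $X+e$ is fair. By Lemma 2, w.h.p. every item of $L$ is good for at least $\delta n/3$ agents. By Lemma 3, w.h.p. every agent finds all but $\delta n/5+o(n)$ items of $L$ good.

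Take the $o(n)$ unserved agents $a$ in turn. By these two bounds there is a served agent $a'$, not used earlier, such that $\ell(a)$ is good for $a'$ and $\ell(a')$ is good for $a$. Agent $a'$ gives up its bundle. The two agents exchange their assigned items, and each takes a suitable unused bucket. This is possible because each has $\Omega(n)$ choices of bucket. ∎

### 3.4 Few Tokens

**Lemma 9.** *In a sequence that is not rich, all agents can be served in infinitely many instances.*

The proof occupies this subsection.

**The structure of the instance.** There is a $\delta=o(1)$ for which fewer than $\delta n$ agents are $\delta$-rich. Put $V=V_\delta$. An agent that is not $\delta$-rich has fewer than $\delta n$ parts with at most one item of $V$. Together with (F1), this gives $2n-2\delta n\le|V|\le2n/(1-\delta)$.

Call a part *standard* if it has exactly two items of $V$ and both are big. Call it *loose* if it is non-standard and has at most two items of $V$. A loose part contains a fair set with at most one item of $V$. Counting the items of $V$ shows that, for every agent,
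$$\#\{\text{non-standard parts}\}\le3\cdot\#\{\text{loose parts}\}+|V|-2n.\tag{2}$$
The average agent has $O(\delta n)$ small items in $V$, and hence $O(\delta n)$ loose parts. So, keeping $V$ but enlarging $\delta=o(1)$, we may assume the following.

* We have $\delta\ge1/\log n$ and $\big||V|-2n\big|\le\delta n$.
* Each item of $V$ is big for all but $\delta n$ agents.
* All but $\delta n$ agents are *regular*, meaning that they have at most $\delta n$ non-standard parts.

An *outlier* is an agent with more than $\delta^{1/8}n$ non-standard parts. A regular agent has at most $3\delta n$ items of $V$ outside its standard parts. Any non-outlier has $o(n)$ such items.

**The cuts.** Let $r_i(U)$ be the rank, capped at $2$, of the items of $U$ that are big for $i$. Call $U\subseteq V$ a *common class* if $|U|\ge(1-\sqrt\delta)n$ and $r_i(U)=1$ for at least $(1-\sqrt\delta)n$ regular agents. Choose a maximal collection of common classes $R_t$ whose pairwise intersections have size at most $n/10$. It has at most two members.

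Let $A$ be the set of regular agents with $r_i(R_t)=1$ for all $t$, so $|A|\ge(1-2\sqrt\delta)n$. For $i\in A$, let $K_{i,t}$ be the parallel class of big items that meets $R_t$. An item is *$t$-useful* for $i$ if it is big and lies outside $K_{i,t}$.

Let $L_t^0$ consist of the items of $V$ that are $t$-useful for at least $n/3$ agents of $A$. By (F1), $|R_t|\le n+3\delta n$, and each $K_{i,t}$ has only $O(\sqrt\delta n)$ items outside $R_t$. Averaging over $A$ gives $|L_t^0|\ge n-O(\sqrt\delta n)$.

For each $t$, enlarge $L_t^0$ to a set $L_t$ as follows. While some undedicated agent of $A$ has a $t$-useful item outside the set, add the item and *dedicate* the agent to it. Stop after $\lceil\delta^{1/4}n\rceil$ additions at the latest. Then enlarge $V\cup\bigcup_tL_t$ to a set $W$ in the same way, now using arbitrary big items of undedicated agents of $A$.

The sets $W$ and $L_t$ are the *cuts*. Put $a_W=2$ and $a_{L_t}=1$. A cut is *closed* if its enlargement stopped before the limit. Note that $L_t\cap R_t=\emptyset$.

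If there are two common classes, then $K_{i,1}\ne K_{i,2}$ by (F1), so every big item of $i$ is useful for some $t$. Consequently, if $L_1$ and $L_2$ are both closed, then $W$ is closed and equals $L_1\cup L_2$.

**Claim 1.** *Suppose $O(\delta n)$ agents, including all outliers and no dedicated agent, have been served using $O(\delta n)$ items of $V$. Let $n'$ agents remain. If each cut $C$ has at least $a_Cn'$ unused items, then the remaining agents can be served.*

*Proof.* Let $W'$ be the set of unused items in $W$. By the matroid union theorem [19], every remaining agent can receive two non-parallel big items provided that
$$|W'\setminus U|+\sum_ir_i(U)\ge2n'\quad\text{for all }U\subseteq W',\tag{3}$$
where the sum is over the remaining agents.

If $U\cap V=\emptyset$, the dedicated agents give $\sum_ir_i(U)\ge|U|$. If $0<|U\cap V|<n/2$, then $\sum_ir_i(U)\ge n-o(n)\ge|U|$. In both cases (3) follows from $|W'|\ge2n'$.

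Otherwise every $r_i(U)$ is at least $1$. Let $s$ remaining agents have $r_i(U)=2$, and suppose that (3) fails. Then $|W'\setminus U|+s<n'$, and hence
$$n+s\le|U\cap V|+O(\delta n).$$
Some remaining agent has $r_i(U)=1$, so $|U\cap V|\le n+o(n)$ and $s=o(n)$. Then some regular agent has $r_i(U)=1$, so $|U\cap V|\le n+3\delta n$ and $s=O(\delta n)$. It follows that $U\cap V$ is a common class. It therefore shares more than $n/10$ items with some $R_t$, and $U$ meets $K_{i,t}$ for every $i\in A$.

As $s=o(n)$, the set $U$ contains no item of $L_t^0$. Each item of $U\cap L_t$ thus has a dedicated agent, and this agent has $r_i(U)=2$. So $|W'\setminus U|+s\ge|L_t\cap W'|\ge n'$, a contradiction. ∎

Define the *saving* of a bundle $B$ on a cut $C$ by $\sigma_C(B)=a_C-|B\cap C|$. Define the *deficit* of $C$ by $\Delta_C=a_Cn-|C|$. The condition on $C$ in Claim 1 says that the allocated bundles save at least $\Delta_C$ in total.

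**Claim 2.** *We can serve $O(\delta n)$ undedicated agents of $A$, using $O(\delta n)$ items of $V$, so as to save at least $\Delta_C$ on every closed cut $C$. The savings remain sufficient w.h.p. if each bundle is then cancelled with probability $o(1)$.*

*Proof.* Consider an undedicated agent of $A$. Call a part *exceptional* if it has a positive saving on some closed cut. A closed $W$ contains all big items of the agent, and a closed $L_t$ contains at least one of any two non-parallel big items. So an exceptional part has at most one big item. In particular it is non-standard, and there are at most $\delta n$ exceptional parts.

For a closed cut $C$, let $T_C$ count the small items of $C$ in the exceptional parts. Let $S_C$ be the total saving of these parts when their small items are ignored; each term of $S_C$ is non-negative. All $n$ parts together save at least $\Delta_C$, so
$$\Delta_C\le S_C-T_C.\tag{4}$$
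If some such agent has no exceptional part, then there is nothing to do.

Otherwise let $M_i$ be the number of exceptional parts of $i$ plus $\sum_CT_C$. Then $1\le M_i=o(n)$. The sum of $\sqrt{Mn}$ over the powers of two $M\le\max_iM_i$ is $o(n)$. So for some $M$ there is a pool of at least $\sqrt{Mn}$ agents with $M\le M_i<2M$.

Suppose first that $M$ is constant. Restrict the pool to agents with the same number of exceptional parts, and apply Lemma 5(a) to these parts. Delete from the vectors the $O(1)$ items that lie in closed cuts, which costs weight $o(1)$. Then apply Lemma 1. Since $|H^*\cap C|\le|D_{i_1}\cap C|$, inequality (4) proves the claim. From now on $M\to\infty$.

*A schedule with increased savings.* For an exceptional part $P$, form a random fair bundle as follows. With probability $\frac12$, trim $P$. Otherwise keep all its small items, and exchange its big item $g$ if it has one.

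* Suppose $g$ lies outside a closed cut $L_t$; there is at most one such $t$. Then $g\in K_{i,t}$. Replace $g$ by a uniformly random item of $K_{i,t}\cap R_t$.
* Otherwise $W$ is closed and $g$ is the only item of $W$ in $P$. Pick a uniformly random standard part $P'$ whose only items of $W$ are its big items $g',g''$. If there are two common classes, also require $g',g''\in R_1\cup R_2$. By (F3), one of $(P-g)+g'$ and $(P-g)\cup(P'-g')$ is fair. Use it.

Each exchange has at least $n/2$ choices, and it lowers no saving on a closed cut. For a pool of $N$ agents, let the schedule $\pi$ give mass $\frac{21}{20N}$ to the random bundle of each exceptional part. Its loads are at most $\frac{21}{20}\cdot\frac9{10}+o(1)<1$. Its restriction to $q$ parts per agent is $(1/q+2/n)$-spread.

Define the *gain* $G_C$ of an agent as $\frac{21}{20}$ times the total expected saving of its random bundles, minus $S_C-T_C$. Every part contributes a non-negative amount, and
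$$G_C\ge\tfrac1{20}(S_C+T_C).\tag{5}$$
Shrink the pool so that the number of exceptional parts and all the numbers $S_C,T_C,G_C$ agree across it up to $o(M)$. By making this error small slowly enough, we retain $N/M\to\infty$. Call a closed cut *easy* if $G_C=\Omega(M)$.

By (5), a closed $W$ is easy. If $W$ is not closed, then there is only one closed cut; it has $S_C=M_i$ and is easy. If $L_1$ and $L_2$ are both closed, then at least one is easy. Indeed, every small item of $W$ lies in one of them. Also, every exceptional part contributes at least $\frac1{20}$ to $G_{L_1}+G_{L_2}$, because the second kind of exchange produces an item outside $L_1$ or $L_2$. Thus at most one closed cut is not easy.

Below we round with Lemma 1, applying its part (b) to the pairs $(C,M)$ for closed $C$ and to the pair $(V,\delta n)$. The latter bounds the use of $V$ as required. A bundle saves at most $2$. So rounding, cancelling bundles, and omitting $o(M)$ parts per agent each lower a saving by $o(M)$. For an easy cut it therefore suffices that the fractional saving is $\Delta_C+\Omega(M)$.

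If all closed cuts are easy, we use $\pi$, or serve nobody if there are $o(M)$ exceptional parts. This suffices by (4).

*The remaining cut.* Suppose $L=L_t$ is closed and not easy. Then $W$ is closed, and $S_L+T_L=o(M)$ by (5). So all but $o(M)$ exceptional parts contain exactly one item of $L$, and this item is big. Call these parts ordinary, and let $m$ be their number, up to $o(M)$. An ordinary part has a positive saving on $W$ or on the other cut $L_{t'}$. Either way, its head is its only item of $W$.

Put $d=\max\{0,\Delta_L\}$. Each agent of the pool has $d$ parts avoiding $L$, which we call special. Let $\pi^1$ and $\pi^2$ be the restrictions of $\pi$ to the ordinary and the special parts. Bundles of $\pi^1$ meet $L$ at most once, and bundles of $\pi^2$ avoid $L$. For the cut $L$, it suffices that no allocated bundle meets $L$ twice and that $d$ of them avoid it. There are three cases.

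1. *$d=0$ or $d\to\infty$.* Use $\pi^1+\pi^2$, omitting $\pi^1$ if $m=o(M)$. We obtain $(\frac{21}{20}-o(1))d\ge d$ bundles avoiding $L$, even after cancellations. Only $o(M)$ parts per agent were omitted, so the easy cuts are satisfied.

2. *$d$ is a positive constant and $m=o(M)$.* Use the plans of Lemma 5(a), with $|H^*|\le M^{1/4}$ and vectors scaled by $1-\epsilon$. Here an easy cut has $S_C=o(M)$ and $T_C=\Omega(M)$. At most $(1-\epsilon)T_C+o(M)$ of its items are used, which suffices by (4).

3. *$d$ is a positive constant and $m=\Omega(M)$.* The tokens of the ordinary parts have no big items, so Lemma 6 gives $\pi'$ and $x$. Use $(1-\epsilon)\pi'+\epsilon\pi^1$, with the vectors of the plans scaled by $1-\epsilon$. For an easy cut $C$, let $G_C'$ be the average contribution of the ordinary parts to $G_C$. Then $G_C\le G_C'+T_C+o(M)$. Up to $o(M)$, the schedule $\pi'$ saves $S_C$, the schedule $\pi^1$ saves $S_C+G_C'$, and $x(C)\le T_C/2$. By (4), the fractional saving exceeds $\Delta_C$ by at least $\epsilon G_C'+T_C/2-o(M)=\Omega(M)$.

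In the last two cases the $d$ plans avoid $L$, and w.h.p. none of their bundles is cancelled. ∎

*Proof of Lemma 9.* Start with the allocation of Claim 2. Draw $b=\lfloor\delta^{3/8}n\rfloor$ buckets of density $p=\delta^{-1/4}/n$ from $J$. Their union $Z$ has density $(1-o(1))\delta^{1/8}$. Remove $Z$ from the allocated bundles, and cancel any bundle whose value drops by more than $\epsilon$. Each bundle is cancelled with probability $o(1)$. So w.h.p. the closed cuts still satisfy the condition of Claim 1.

Next we serve the at most $\delta n$ outliers, using the restrictions of the buckets to $J\setminus W$. By (2), an outlier has at least $\delta^{1/8}n/4$ disjoint fair sets with at most one item of $V$. Exclude those that meet $W\setminus V$, those whose item of $V$ has been used, and those whose portion outside $W$ is an exception in Lemma 2. Only $O(\delta^{1/4}n)$ sets are excluded, so one remains.

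The outlier takes the item of $V$ in this set, if there is one, and an unused bucket that replaces the rest of the set. W.h.p. such a bucket always exists, as $b/3>\delta n$. These bundles have non-negative savings on every cut.

Finally, consider a cut $C$ that is not closed. Before its enlargement it had at least $a_Cn-O(\sqrt\delta n)$ items of $V$. W.h.p. at least $\delta^{3/8}n/2$ of its added items lie in $Z$. Only $O(\delta n)$ of all these items are now in use, so $C$ has at least $a_Cn$ unused items. Claim 1 completes the allocation. ∎

### 3.5 Proof of the Bound

*Proof of Theorem 1.* Suppose the statement fails for some $\epsilon_0>0$. Then there is a sequence of instances, with $n\to\infty$, none of which has an allocation with guarantee $\frac23-\epsilon_0$. Choose $\epsilon$ so that adequate bundles have value at least $\frac23-\epsilon_0$. By Lemmas 7, 8 and 9, all agents can be served in infinitely many of these instances. This is a contradiction. ∎

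## 4 An Upper Bound

The bound of $\frac23$ is known when the number of agents is unrestricted [14, 4]. A parity argument shows that it does not improve as the number of agents grows.

**Theorem 2.** *For every even $n$ there is an instance with partition matroids of rank two in which no allocation gives every agent more than $\frac23$ of its maximin share. There is also an instance with a common graphic matroid in which no allocation gives every agent more than $\frac45$.*

*Proof.* Take four classes $A_1,A_2,B_1,B_2$ of $n/2$ items each. The $A$-items weigh $2$ and the $B$-items weigh $1$. Agent $1$ may use one item from $A_1\cup B_2$ and one from $A_2\cup B_1$. Every other agent may use one item from $A_1\cup B_1$ and one from $A_2\cup B_2$. Every maximin share is $3$.

Suppose all agents receive value more than $2$. Then each has an $A$-item, hence exactly one, and a compatible $B$-item. So all items are used. Consider the number of $A_1$-items minus the number of $B_2$-items in a bundle. It is $\pm1$ for agent $1$ and $0$ for every other agent. This contradicts $|A_1|=|B_2|$.

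For the second instance, add classes $C_1,C_2$ of $n$ items each. View the six classes as sets of parallel edges in $K_4$, where equal letters label opposite edges and $A_1,B_1,C_1$ form a triangle. Agent $1$ gives weight $2$ to the items of $C_2$ and weight $0$ to those of $C_1$. The other agents do the reverse.

An $A$-item, a $B$-item and one of an agent's own $C$-items are independent exactly when the first two were compatible for that agent above. So every share is at least $5$. A value above $4$ again requires an $A$-item, so each agent would have exactly one. It then requires such an independent triple, and the same contradiction follows. ∎

## 5 Consequences

A *Rado valuation* is given by a bipartite graph between the items and the elements of a matroid, with non-negative edge weights. The value of $S$ is the maximum weight of a matching from a subset of $S$ onto an independent set. Assignment (OXS) valuations are the case of a free matroid, and they include the SPLC valuations.

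**Corollary 1.** *For $n\ge n_0(\epsilon)$, the guarantee $\frac23-\epsilon$ holds for Rado valuations, and hence for OXS and SPLC valuations. For Rado and OXS valuations the constant $\frac23$ is optimal.*

*Proof.* For each agent, fix an optimal matching for each bundle of a maximin partition, and delete all other edges. Each item now has at most one edge. Call a set of items independent if they all have edges, and their endpoints are distinct and independent. This defines a weighted matroid rank valuation that is at most the original valuation and has the same maximin share. Apply Theorem 1. The first instance of Theorem 2 has OXS valuations. ∎

**Corollary 2.** *There is an absolute constant $c>0$ such that every instance with a common matroid, and any number of agents, has an allocation with guarantee $\frac12+c$.*

*Proof.* For $n\ge n_0(\frac1{12})$, Theorem 1 gives $\frac7{12}$. For smaller $n$, use Hummel's theorem [12] that any common hereditary set system admits the guarantee $\frac n{2n-1}\ge\frac12+\frac1{4n_0}$. ∎

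## 6 Conclusion

For weighted matroid rank valuations and sufficiently many agents, every fraction below $\frac23$ of the maximin share can be guaranteed, and no fraction above $\frac23$ can be guaranteed for all large $n$. Three questions remain. First, does the guarantee $\frac23$ hold for every number of agents? Second, can it be attained in polynomial time? Our proof starts from the maximin partitions and makes no claim about running time. Third, what is the optimal asymptotic guarantee for a common matroid? Theorems 1 and 2 place it between $\frac23$ and $\frac45$.
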